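# Minimum risk paths of bounded length: a quasi-polynomial algorithm and a matching conditional lower bound

Claude

*Autonomous unpublished manuscript*

**Abstract:** When a trip ends at its first accident, going around a cycle may lower the expected accident cost. We study the problem of minimizing this cost over the paths of length at most $D$, where nodes may be repeated, arcs have unit length, accident probabilities lie strictly between 0 and 1, and $D$ is written in binary. Standard dynamic programming takes exponential time. We show that, on a network with $n$ nodes, the optimum can be computed within $2^{-b}$ in time $n^{O(\log n)}$ times a polynomial in $b$ and the input size. Under the exponential time hypothesis the order of the exponent cannot be improved. With $k$ distinct probabilities the exponent is $O(k)$, and this is also optimal under the same hypothesis. The same bounds hold for finite horizon deterministic Markov decision processes with action-dependent discount factors. Unconditionally, an optimal path may have to traverse $n^{\Omega(\log n)}$ different cycles.

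**Keywords:** routing, risk analysis, dynamic programming, Markov decision processes, parametric shortest paths, computational complexity.

## 1. INTRODUCTION

Consider a shipment of hazardous materials from a node $s$ to a node $t$ of a directed network, where no arc leaves $t$. On arc $e$ an accident occurs with probability $p_e$, costs $c_e\ge0$ and ends the trip. The risk $c(P)$ of a path $P=e_1e_2\dots e_\ell$ is its expected accident cost (Erkut and Verter (1998)), that is

$$c(P)=g_{e_1}(g_{e_2}(\dots g_{e_\ell}(0))),\qquad g_e(V):=p_e\,c_e+(1-p_e)\,V \tag{1}$$

Throughout the paper data are rational, $0<p_e<1$, and paths may repeat nodes and arcs.

Serafini (2006) showed that (1) can be minimized by dynamic programming. He also observed that a cycle may lower the risk, in which case there may be no optimal path. The natural remedy is to take the length as a second criterion. The trade-off between the two criteria is described by

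$$\rho(D):=\min\{c(P): P \text{ goes from } s \text{ to } t \text{ and has length at most } D\} \tag{2}$$

Following Hansen (1980), Serafini computes (2) on a layered graph in $O(mD)$ steps, where $m$ is the number of arcs. If lengths are small and cycles do not help, only small values of $D$ matter and the method is polynomial. If cycles do help, arbitrarily large values of $D$ matter, and the method is exponential even with unit lengths. This paper determines the complexity of that case.

The question is whether the Bellman-Ford algorithm can be fast-forwarded to a given iteration. It is also the finite horizon problem for a deterministic Markov decision process with discount factors $1-p_e$.

The neighbouring problems are well understood. With additive costs an optimal path essentially repeats a single cycle, and the problem is polynomial (Papadimitriou and Tsitsiklis (1987)). With an infinite horizon it is a linear program solvable in strongly polynomial time (see Madani et al. (2010) and Karczmarz (2022)). With random transitions and a binary horizon it is EXPTIME-complete (Balaji et al. (2019)). For (2) with unit lengths we know of no earlier subexponential algorithm and of no hardness result.

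We show that the complexity of (2) is quasi-polynomial. Let $n\ge2$ be the number of nodes, $k$ the number of distinct probabilities and $I$ the input size in bits, and put $\kappa:=\min\{k,\log_2 n\}$. For unit lengths we prove the following.

- The value $\rho(D)$, and a compactly described path, can be computed within $2^{-b}$ of the optimum in time $n^{O(\kappa)}(I+b)^{O(1)}$. With unit cost arithmetic the algorithm is exact.
- Under the exponential time hypothesis the exponent $O(\log n)$ cannot be replaced by $o(\log n)$, and for fixed $k$ the exponent must grow linearly with $k$.
- Deciding whether $\rho(D)$ is at most a given number is not in NP, unless unsatisfiable 3-CNF formulas have certificates that can be checked in subexponential time. The classical length constrained shortest path problem, in contrast, is in NP even with binary lengths.
- There are networks in which every optimal path traverses $n^{\Omega(\log n)}$ different cycles.

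The computational lower bounds concern exact comparison, or computation to polynomially many digits. They say nothing about a fixed relative accuracy. The results place (2) among the natural problems whose complexity appears to be $n^{\Theta(\log n)}$, such as computing the VC dimension (Papadimitriou and Yannakakis (1996)).

Several ingredients are borrowed. The halving argument for counting breakpoints is due to Gusfield (1980), and Foschini et al. (2014) obtained the corresponding bound for compositions of affine functions. Interchange arguments for affine functions appear in Kawase et al. (2018). The periodicity of words with few factors goes back to Morse and Hedlund (1938). Parametric shortest path problems with $n^{\Omega(\log n)}$ breakpoints were constructed by Carstensen (1983) and Mulmuley and Shah (2001); see also Gajjar and Radhakrishnan (2019). Lemma 11 is a version of their recursive construction. What is new is the structure of long optimal paths, the method for finding the times at which they change cycle, and the passage from many breakpoints to computational hardness.

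In Section 2 we describe long optimal paths in a general dynamic programming model. In Section 3 we derive the algorithm. Section 4 is devoted to the lower bounds.

## 2. THE STRUCTURE OF LONG OPTIMAL PATHS

We use a forward model. Let $G=(N,E)$ be a directed graph with $n\ge2$ nodes and $m$ arcs, possibly with loops and parallel arcs. Each arc carries a function $f_e(z)=a_e+\gamma_e z$ with $0<\gamma_e<1$, and $k$ is the number of distinct slopes $\gamma_e$. Given initial values $V_0(i)\in\mathbb Q\cup\{+\infty\}$, let

$$V_{\tau+1}(j):=\min_{e=(i,j)}f_e(V_\tau(i)) \tag{3}$$

The goal is to compute $V_T(j^*)$ for a given node $j^*$ and a horizon $T$ written in binary. After reversing the arcs, (3) is value iteration for a deterministic Markov decision process.

For a path $P$ we write $|P|$ for its number of arcs and $f_P$ for the composition of its functions, the first arc being applied first. A cycle is a nonempty closed path with a specified initial node. We shall use two elementary facts.

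**(F1)** Suppose a path contains a cycle. If the cycle does not lower the value it receives, deleting it does not raise the final value. If it lowers that value, inserting further copies strictly lowers the final value.

**(F2)** A path with at least $nq$ arcs contains a cycle whose length is a multiple of $q$ and at most $nq$. Indeed two of the nodes visited at times $0,q,\dots,nq$ coincide.

Let $F^\ell_{ij}(z)$ be the minimum of $f_P(z)$ over the paths from $i$ to $j$ with exactly $\ell$ arcs, when such paths exist. It is an increasing, concave, piecewise affine function.

**Lemma 1:** *The function $F^\ell_{ij}$ has at most $\min\{(\ell+1)^{k-1},\ m\,(2n)^{\lceil\log_2\ell\rceil}\}$ pieces.*

Proof: The slope of $f_P$ is determined by the number of arcs of each slope in $P$. This gives the first bound. For the second, $F^1_{ij}$ has at most $m$ pieces, and

$$F^\ell_{ij}=\min_v\; F^{\lceil \ell/2\rceil}_{vj}\circ F^{\lfloor \ell/2\rfloor}_{iv}$$

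A composition of two increasing piecewise affine functions has at most as many pieces as the two functions together. The same is true of a minimum of concave functions. So each halving of $\ell$ costs a factor of at most $2n$. ∎

Let $L:=n^3+1$ and let $\Theta$ be the set of all breakpoints of the functions $F^\ell_{ij}$ with $\ell\le L$. By Lemma 1, $|\Theta|\le m\,n^{O(\kappa)}$. Fix an arbitrary order on the arcs.

**Definition 2:** *The cells are the points of $\Theta$ and the open intervals into which they divide the real line. A path $P$ is canonical at $z$ if it minimizes $f_P(z)$ among the paths with the same end nodes and length, and is lexicographically first among the minimizers.*

Assume $V_T(j^*)<\infty$. Choose the initial node $i$ of some optimal path, and let $P^*$ be the path from $i$ to $j^*$ with $T$ arcs which is canonical at $V_0(i)$. Let $v_\tau$ and $z_\tau$ be its node and its value at time $\tau$. Since the functions are increasing, $z_\tau=V_\tau(v_\tau)$.

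**Lemma 3:** *Two subpaths of $P^*$ coincide if they have the same end nodes and the same length $\ell\le L$, and their initial values lie in the same cell.*

Proof: Each subpath is canonical at its initial value. Otherwise, replacing it would give a better path, or an equally good and lexicographically earlier one. This settles the case of a cell consisting of one point.

On an open cell $F^\ell_{ij}$ is affine. An affine function $f_P\ge F^\ell_{ij}$ which touches it at one point of the cell agrees with it on the whole cell. So the set of minimizers is constant on the cell, and so is the canonical path. ∎

Call a time $\tau$ a *change* if $v_\tau$ has been visited before and the value at its previous visit lies in a different cell from $z_\tau$. Divide $\{0,\dots,T\}$ into intervals, called *epochs*, by starting a new interval at each change. Within an epoch all the values at a given node lie in one cell.

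**Lemma 4:** *There are at most $R:=4n|\Theta|+1$ epochs.*

Proof: Let $z,z',z''$ be the values at three consecutive visits to a node. Let $A$ and $B$ be the two cycles between these visits, with slopes $\alpha$ and $\beta$. Then $f_A(x)=z'+\alpha(x-z)$ and $f_B(x)=z''+\beta(x-z')$, so that

$$z''-f_A(f_B(z))=(1-\alpha)(z''-z')+\alpha(1-\beta)(z-z')$$

If $z'<z$ and $z''\ge z'$, this quantity is positive, and interchanging $A$ and $B$ improves $P^*$. Hence the values at each node are first nondecreasing and then decreasing. There are $2|\Theta|+1$ cells, so each node causes at most $4|\Theta|$ changes. ∎

**Lemma 5:** *The subpath of $P^*$ between two times of the same epoch either has at most $3n^2$ arcs, or has the form $X\,C^r\,Y$, where $C$ is a cycle with $|C|\le n^2$ and $|X|+|Y|\le3n^2$.*

Proof: Put $q:=n^2$ and write the subpath as a word $w_1\dots w_h$ of arcs, with $h>3q$. Call *window* a block of $2q+1\le L$ consecutive letters. By Lemma 3 a window is determined by its end nodes, so there are at most $q$ different windows.

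Two of the first $q+1$ windows are therefore equal. Say they start at positions $i$ and $i+\ell$, with $1\le\ell\le q$. Then $w_u=w_{u-\ell}$ for $i+\ell\le u\le i+\ell+2q$. In particular $C:=w_i\dots w_{i+\ell-1}$ is a cycle.

Let $u$ be the first later position with $w_u\ne w_{u-\ell}$, and suppose that $u\le h-q$. For $x=0,\dots,q$ consider the window starting at $u-q-x$. The first violation of the period $\ell$ inside this window is at its position $q+x+1$. So these $q+1$ windows are all different, a contradiction.

Thus the period $\ell$ holds after removing at most $q$ letters at each end. An incomplete last copy of $C$ accounts for fewer than $q$ further letters. ∎

Lemmas 4 and 5 give the following description.

**Theorem 6:** *For every horizon $T$ with $V_T(j^*)<\infty$, some optimal path is a concatenation of at most $m\,n^{O(\kappa)}$ pieces, each of which is an arc or a power of a cycle with at most $n^2$ arcs.* ∎

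This is not yet an algorithm, because each exponent has exponentially many possible values. We now show that the time at which $P^*$ leaves a cycle can be recognized.

A *long run* is a subpath $C^r$ of $P^*$, ending at a time $\tau\le T-n^4$, such that $\ell:=|C|\le n^2$, $r\ge2n^2$, and the next $\ell$ arcs of $P^*$ do not form another copy of $C$. For a long run let $v$ be the initial node of $C$, and put

$$y_i:=z_{\tau-i\ell}=f_C^{-i}(z_\tau),\qquad 0\le i\le r$$

This sequence is either constant or strictly monotonic.

**Lemma 7:** *In a long run $y_0$ and $y_n$ lie in different cells.*

Proof: There are $0\le x<x'\le n$ with $v_{\tau+x\ell}=v_{\tau+x'\ell}$. Consider the subpaths of $P^*$ on the time intervals

$$[\tau,\ \tau+x'\ell]\qquad\text{and}\qquad[\tau-(x'-x)\ell,\ \tau+x\ell]$$

They have the same end nodes and the same length $x'\ell\le L$. The second begins with $C$ and the first does not. By Lemma 3, $y_0$ and $y_{x'-x}$ lie in different cells. The claim follows by monotonicity. ∎

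Hence the value at $v$ strictly falls or strictly rises along a long run, and some $\theta\in\Theta$ lies in the closed interval between $y_0$ and $y_n$. Then

$$\eta:=f_C^{-n}(\theta)\quad\text{lies in the closed interval between } y_n \text{ and } y_{2n} \tag{4}$$

Define

$$S:=\{u:\ 0\le u\le T-n^4,\quad u\equiv\tau \pmod \ell,\quad V_u(v)\le\eta\} \tag{5}$$

**Lemma 8:** *If the value falls along the run, all elements of $S$ are at least $\tau-2n\ell$. If it rises, all elements of $S$ are at most $\tau$.*

Proof: In the falling case $\eta$ lies above the fixed point of $f_C$, so $f_C(\eta)<\eta$. If $u\in S$ and $u<\tau-2n\ell$, appending copies of $C$ gives $V_{\tau-2n\ell}(v)<\eta\le y_{2n}$. This is impossible, because $y_{2n}=V_{\tau-2n\ell}(v)$.

In the rising case (4) gives

$$V_{\tau-i\ell}(v)=y_i>\eta,\qquad 0\le i<n \tag{6}$$

Suppose $S$ has elements larger than $\tau$, and let $u$ be the least of them. By (F2), an optimal path to $v$ with $u$ arcs contains a cycle whose length $q\le n\ell$ is a multiple of $\ell$.

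If this cycle did not lower the value, (F1) would give $u-q\in S$. By the choice of $u$ we would have $u-q=\tau-i\ell$ with $0\le i<n$, contrary to (6). So the cycle lowers the value, and by (F1)

$$V_{u+xq}(v)\le\eta\qquad\text{for all integers } x\ge0 \tag{7}$$

Choose $0\le i<n$ such that $\tau_1:=\tau-i\ell\equiv u \pmod q$. Let $Z$ be a path from $v$ to $j^*$ with the fewest arcs, subject to

$$|Z|\equiv T-\tau_1 \pmod q,\qquad f_Z(y_i)\le z_T$$

The tail of $P^*$ satisfies these conditions, so $|Z|\le T-\tau_1$.

If $|Z|\le T-u$, then (7) applies at time $T-|Z|$. Together with (6) it gives $V_T(j^*)\le f_Z(\eta)<z_T$, a contradiction.

Otherwise $|Z|>n^4\ge nq$. By (F2), $Z$ contains a cycle whose length is a multiple of $q$ and at most $nq$. By the minimality of $Z$, this cycle lowers the value when $Z$ starts with $y_i$. Insert copies of it until the length first exceeds $T-\tau_1$. The resulting path $Z'$ satisfies $f_{Z'}(y_i)<z_T$, and $T-|Z'|=\tau_1-x\ell$ with $1\le x\le n^2$.

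Since $i+x\le r$, at time $T-|Z'|$ the path $P^*$ is at $v$ with value $y_{i+x}<y_i$. Continuing from there along $Z'$ beats $P^*$, again a contradiction. ∎

## 3. COMPUTING MINIMUM RISK PATHS OF BOUNDED LENGTH

The algorithm carries out the recursion (3) only on a small set $\mathcal T$ of times, and crosses the gaps by repeating cycles. Lemma 8 tells it which times to add to $\mathcal T$.

We first compute the functions $F^\ell_{ij}$ for $\ell\le L$, adding one arc at a time, and so obtain $\Theta$. Next we compute the set $\mathcal C$ of all cycles with at most $n^2$ arcs which are canonical at some value. For this it is enough to take one value in each cell and run the Bellman-Ford recursion from each node. The canonical path is the lexicographically first path made of tight arcs. Thus $|\mathcal C|\le n^3(2|\Theta|+1)$. Every cycle with at most $n^2$ arcs which is a subpath of $P^*$ belongs to $\mathcal C$.

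A *mark* consists of a cycle $C\in\mathcal C$, a number $\eta=f_C^{-n}(\theta)$ with $\theta\in\Theta$, and a residue class modulo $|C|$. Let $M\le n^2|\mathcal C||\Theta|$ be the number of marks. Let $\sigma$ be the least nonzero value of $|f_C(\eta)-\eta|$ over the marks, or 1 if there is none. Each of the numbers $\theta$, $\eta$ and $\sigma$ has size polynomial in $I$. Put

$$W:=3n^4,\qquad H:=(2+6MR)(6RW+1),\qquad \varepsilon:=\frac{\min\{\sigma,2^{-b}\}}{H+1}$$

Start with $\mathcal T:=\{0,T\}$ and perform $3R$ rounds of the following three steps.

**(a) Evaluation.** Put $U_0:=V_0$. For the other $\tau\in\mathcal T$, in increasing order, let $U_\tau(j)$ be the least of the following numbers, or $+\infty$ if there are none:

- $f_e(U_{\tau-1}(i))$, for $e=(i,j)$, if $\tau-1\in\mathcal T$;
- $f_C^{\,r}(U_{\tau-r|C|}(j))$, for $C\in\mathcal C$ starting at $j$ and $r\ge1$ with $\tau-r|C|\in\mathcal T$.

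Each number is approximated from above by a multiple of $\varepsilon/2$, with error at most $\varepsilon$.

**(b) Location.** Consider each mark, and let $v$ be the initial node of its cycle $C$. For each $u\in\mathcal T$ in its residue class with $U_u(v)<\infty$, consider the integers $r\ge0$ with $u+r|C|\le T-n^4$. Find an interval of them which

- contains every $r$ with $f_C^{\,r}(U_u(v))\le\eta-\varepsilon$, and
- contains no $r$ with $f_C^{\,r}(U_u(v))>\eta$.

Among all the times $u+r|C|$ obtained for this mark, if any, keep the smallest and the largest.

**(c) Enlargement.** Add the kept times to $\mathcal T$. Then add every time in $[0,T]$ within distance $W$ of the resulting set.

After the last round perform (a) once more, and output $U_T(j^*)$ together with the path that produced it.

Two details of the implementation should be noted. If $\bar z$ and $\gamma$ are the fixed point and the slope of $f_C$, then $f_C^{\,r}(z)=\bar z+\gamma^r(z-\bar z)$. This can be approximated to the required precision in polynomial time by repeated squaring. Moreover it is monotonic in $r$, so the intervals in (b) can be found by bisection. The test is whether the upper approximation is at most $\eta$. A successful test shows that the true value is at most $\eta$, and a failed one that it exceeds $\eta-\varepsilon$.

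**Theorem 9:** *In time $n^{O(\kappa)}(I+b)^{O(1)}$ the algorithm either finds that $V_T(j^*)=\infty$, or computes $V_T(j^*)$ within $2^{-b}$, together with a path of $T$ arcs whose value is within $2^{-b}$ of it. The path is given as a list of arcs and powers of cycles. With exact arithmetic and $\varepsilon=0$, the algorithm finds an optimal path with $n^{O(\kappa)}(m+\log T)^{O(1)}$ arithmetic operations and comparisons.*

Proof: After $i$ rounds, $\mathcal T$ is contained in $2+2Mi$ intervals of radius $iW$. Hence $|\mathcal T|\le H$ throughout, and the time bounds follow from $|\Theta|\le m\,n^{O(\kappa)}$.

Every finite $U_\tau(j)$ is an upper bound on the value of an actual path, so $U_\tau(j)\ge V_\tau(j)$. We may therefore assume $V_T(j^*)<\infty$, and it remains to bound $U_T(j^*)$ from above.

Say that a time $\tau\in\mathcal T$ is *reached* if the part of $P^*$ up to $\tau$ can be cut, at times of $\mathcal T$, into arcs and powers of cycles of $\mathcal C$. Time 0 is reached, and a reached time remains reached when $\mathcal T$ grows. Slopes are less than one, so rounding errors are never amplified. Hence

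$$U_\tau(v_\tau)\le z_\tau+H\varepsilon\qquad\text{if $\tau$ is reached} \tag{8}$$

By Lemma 4 it is enough to prove the following claim: if a time $\tau_0$ is reached, then three rounds later either $T$ or a time in a later epoch is reached.

Apply Lemma 5 to the subpath from $\tau_0$ to the last time of its epoch. If this subpath has at most $3n^2$ arcs, or if $r<2n^2$, then its length is less than $W$ and one enlargement proves the claim.

Otherwise, after one round the time $u$ at which $C^r$ begins is reached. Extend this power of $C$ as far as possible along $P^*$, and let $\tau$ be the time at which it ends. We show that $\tau\in\mathcal T$ after the second round. This is clear if $\tau>T-n^4$, because $T\in\mathcal T$.

If $\tau\le T-n^4$ we have a long run. Take the mark formed by $C$, the number $\eta$ in (4) and the residue class of $\tau$. All times obtained in (b) for this mark belong to the set $S$ in (5). Conversely, by (8) applied at $u$, these times include every $\tau-i\ell\ge u$ with $i\ge0$ and $y_i\le\eta-\sigma$. There are two cases.

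- If the run falls, then $y_0\le f_C(\eta)\le\eta-\sigma$, so $\tau$ is obtained. By Lemma 8 the smallest time obtained lies in $[\tau-2n\ell,\ \tau]$.
- If the run rises, then $y_{2n+1}\le f_C^{-1}(\eta)\le\eta-\sigma$, so $\tau-(2n+1)\ell$ is obtained. By Lemma 8 the largest time obtained lies in $[\tau-(2n+1)\ell,\ \tau]$.

In both cases a kept time is within $W$ of $\tau$. So $\tau$ enters $\mathcal T$ and is reached. The epoch of $\tau_0$ ends no later than $\tau+3n^2$, and the third enlargement proves the claim. ∎

**Corollary 10:** *With unit lengths and $0<p_e<1$, the value $\rho(D)$ and a path of length at most $D$ can be computed within $2^{-b}$ of the optimum in time $n^{O(\kappa)}(I+b)^{O(1)}$. In particular the time is polynomial for any fixed number of distinct probabilities.*

Proof: Add a loop at $t$ with cost zero and with one of the existing probabilities. It maps 0 to 0, so it pads every path to exactly $D$ arcs without changing its risk. Reverse the arcs and apply Theorem 9 with $f_e=g_e$, $T=D$, $j^*=s$, $V_0(t)=0$ and $V_0=\infty$ elsewhere. ∎

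An arc of positive integer length $d$ can be replaced by $d$ unit arcs with the same accident cost and with survival probabilities

$$\frac{1-i\,p_e/d}{1-(i-1)\,p_e/d},\qquad i=1,\dots,d$$

So the algorithm remains quasi-polynomial when the arc lengths are written in unary.

## 4. LOWER BOUNDS

When probabilities are small, the value in (1) changes slowly along the path. At value $V$, arc $e$ contributes $p_e(c_e-V)$, and the best cycle is approximately a shortest one for these weights. A long optimal path therefore sweeps through a parametric shortest path problem, and its risk records the integral of the parametric optimum. We first make such an integral count the solutions of a Boolean formula.

Let $h\ge1$ and let $B\ge2$ be a power of two. Let $\varphi$ be a 3-CNF formula with $h\log_2B$ variables, $\mu\ge1$ occurrences of literals and $\#\varphi$ satisfying assignments. For $\lambda\in[0,1)$ let $x_1,\dots,x_h$ be the first $h$ digits of $\lambda$ in base $B$. Their bits form a truth assignment. Put $\chi(\lambda):=1$ if this assignment satisfies $\varphi$, and $\chi(\lambda):=0$ otherwise. Then

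$$\int_0^1\chi(\lambda)\,d\lambda=B^{-h}\,\#\varphi$$

Consider the positions $a=1,\dots,2^h-1$. Position $a$ has *level* $j$ if it is an odd multiple of $2^{j-1}$. A *string* $w$ assigns a digit $w_a\in\{0,\dots,B-1\}$ to each position, and we write $\Sigma_a:=\sum_{a'<a}w_{a'}$. A position $a$ of level $j$ is *correct* for $\lambda$ if $w_a=x_j$.

For $a$ of level $j$ and $1\le i<j$, put

$$a_i^+:=a+2^{i-1},\qquad a_i^-:=a_i^+-2^{j-1}$$

Both are positions of level $i$. Define

$$\Phi_a(w,\lambda):=w_a(w_a+1)-2B^j\lambda\,w_a+2\sum_{i<j}B^{j-i}\left(w_{a_i^+}\Sigma_{a_i^+}-w_{a_i^-}\Sigma_{a_i^-}\right) \tag{9}$$

We write $\|y\|$ for the distance from $y$ to the nearest integer.

**Lemma 11:** *Let $a$ have level $j$, and suppose all positions of lower level are correct for $\lambda$. Then $\Phi_a$ depends only on $\lambda$ and $w_a$. Any choice $w_a\ne x_j$ makes it larger by at least $2\|B^j\lambda\|$ than the choice $w_a=x_j$.*

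Proof: Among the positions $a_i^-,\dots,a_i^+-1$, the only one of level at least $j$ is $a$. Hence the $i$-th parenthesis of the sum in (9) equals $x_iw_a$ plus a number depending only on $x_1,\dots,x_{j-1}$. Up to a term depending only on $\lambda$, we obtain

$$\Phi_a=w_a(w_a+1)-2u\,w_a,\qquad u:=B^j\lambda-\sum_{i<j}B^{j-i}x_i\in[x_j,\,x_j+1)$$

This is a convex function of $w_a$. Its values at $x_j+1$ and $x_j-1$ exceed its value at $x_j$ by $2(x_j+1-u)$ and $2(u-x_j)$ respectively. ∎

For every string and every $\lambda\in[0,1)$ we have $\sum_a|\Phi_a|\le A:=5h\,4^hB^{h+1}$. Put $K_{h+1}:=1$ and, for $j=h,\dots,1$,

$$\Delta_j:=3\mu A\,K_{j+1},\qquad K_j:=4hB^h\Delta_j^2 \tag{10}$$

These integers have $O(2^h\log(\mu A))$ bits. The *weight* of a string is $\sum_aK_{\mathrm{level}(a)}\Phi_a$.

By (9), the weight can be regrouped as a sum with one term for each position $a$, and this term depends only on $a$, $\Sigma_a$, $w_a$ and $\lambda$. It is affine in $\lambda$, with coefficient $-2B^jK_jw_a$, where $j$ is the level of $a$. So strings, with their weights, are the paths of a layered graph whose nodes are the pairs $(a,\Sigma_a)$.

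Place $\mu$ copies of this graph in series, one for each occurrence of a literal, taken clause by clause. The running sum restarts in each copy. If the variable of a literal is a bit of the $j$-th digit, read its truth value from position $2^{j-1}$ of the corresponding copy.

Add two bits to each node. One records whether the current clause is already satisfied, and the other whether all completed clauses are satisfied. Join the last layer to a sink by arcs of weight 1 if all clauses are satisfied, and of weight 0 otherwise.

Finally replace each arc choosing a digit $w_a$ at level $j$ by a chain of $B$ arcs. In this chain $w_a$ arcs have $\lambda$-coefficient $-2B^jK_j$, the others have coefficient 0, and the first arc carries the constant term.

The resulting acyclic graph has $O(\mu\,4^hB^3)$ nodes and arcs. All its source-sink paths have the same number $\ell$ of arcs. Its arc weights have the form $\alpha_e-\beta_e\lambda$ with integer coefficients, and the numbers $\beta_e\ge0$ take $h+1$ values. Let $\psi(\lambda)$ be the weight of a shortest source-sink path. The *correct path* for $\lambda$ is the one on which all positions of all copies are correct.

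**Lemma 12:** *One can compute, in time polynomial in $\mu$, $2^h$ and $B$, a rational number $J$ such that*

$$\left|\int_0^1\psi(\lambda)\,d\lambda-J-B^{-h}\,\#\varphi\right|\le\frac{B^{-h}}8 \tag{11}$$

*Moreover, if $\lambda\in[0,1)$ and $\|B^h\lambda\|\ge1/4$, the correct path is shorter than every other path by at least 1.*

Proof: The correct path has weight $\psi_0(\lambda)+\chi(\lambda)$, where $\psi_0$ is an explicit polynomial of degree at most two in $x_1,\dots,x_h,\lambda$. For uniform $\lambda$, the digits $x_i$ and the fractional part of $B^h\lambda$ are independent and uniform. So $J:=\int_0^1\psi_0$ can be computed from their first and second moments.

Take any other path, and let $j$ be the lowest level at which some copy has an incorrect position. Compare it with the correct path using Lemma 11:

- the terms of level below $j$ are equal;
- the terms of level $j$ are larger, in total, by at least $2K_j\|B^j\lambda\|$;
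- the higher levels and the last arc save at most $2\mu AK_{j+1}+1\le\Delta_j$.

So its weight exceeds that of the correct path by at least

$$2K_j\|B^j\lambda\|-\Delta_j \tag{12}$$

It follows that

$$0\le\psi_0(\lambda)+\chi(\lambda)-\psi(\lambda)\le\sum_{j=1}^h\max\{0,\ \Delta_j-2K_j\|B^j\lambda\|\}$$

Since $\|B^j\lambda\|$ is uniform on $[0,1/2]$, the $j$-th summand has integral at most $\Delta_j^2/(2K_j)=B^{-h}/(8h)$. This proves (11).

If $\|B^h\lambda\|\ge1/4$, then $\|B^j\lambda\|\ge B^{-h}/4$ for all $j\le h$. Hence (12) is at least $2h\Delta_j^2-\Delta_j\ge1$. ∎

We now turn the integral into a risk.

**Theorem 13:** *Given $\varphi$, $h$ and $B$, one can construct, in time polynomial in $\mu$, $2^h$ and $B$, a network with unit lengths and $h+1$ distinct accident probabilities, an integer $D$, and rationals $r_1>0$ and $r_0$ such that*

$$|r_1\,\rho(D)+r_0-\#\varphi|\le\frac14$$

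*Every path attaining $\rho(D)$ traverses at least $B^h$ different simple cycles.*

Proof: Identify the source and the sink of the graph above, and call the resulting node $s$. The source-sink paths become simple cycles through $s$, which we call *laps*. Put

$$\Gamma:=\sum_e(|\alpha_e|+2\beta_e+2),\qquad Q:=24\,\Gamma^2B^h$$

$$p_e:=\frac{\beta_e+1}{Q^2},\qquad c_e:=2Q+\frac{\alpha_e-Q/\ell}{\beta_e+1}$$

Then $0<p_e<1$ and $c_e>0$. Add an arc from $s$ to a new node $t$, with probability $1/Q^2$ and cost $(2Q+1)Q^2$. Let $D:=Q\ell+1$. The admissible paths consist of at most $Q$ laps followed by this arc.

Write the values in (1) as $V=2Q+\lambda$. The last arc produces $\lambda=1$, and every other arc acts by

$$\lambda\ \mapsto\ \lambda-\frac1{Q\ell}+\frac{\alpha_e-(\beta_e+1)\lambda}{Q^2} \tag{13}$$

While $|\lambda|\le2$, the absolute values of the last terms in (13) add up to at most $\Gamma/Q^2$ per lap. By induction, after $x\le Q\ell$ applications of (13) the value $\lambda$ is within $\Gamma/Q$ of $1-x/(Q\ell)$. So $|\lambda|\le2$ holds throughout.

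In particular each lap lowers the value, and an optimal path has exactly $Q$ laps. Let $\lambda_i$ be the least value obtainable with $i$ laps. Then $\lambda_0=1$ and $\rho(D)=2Q+\lambda_Q$.

During one lap the value moves by at most $2/Q$. Therefore a lap of parametric weight $\omega(\lambda)$, applied to $\lambda$, gives

$$\lambda-\frac1Q+\frac{\omega(\lambda)-\ell\lambda}{Q^2},\qquad\text{with error at most }\frac{\Gamma}{Q^3} \tag{14}$$

Put $\tilde\psi(\lambda):=\psi(\lambda)-\ell\lambda$. Minimizing (14) over the laps and summing over $i$, we get

$$\left|Q\lambda_Q-\frac1Q\sum_{i=0}^{Q-1}\tilde\psi(\lambda_i)\right|\le\frac\Gamma Q$$

The function $\tilde\psi$ has Lipschitz constant at most $\Gamma$, and $|\lambda_i-(1-i/Q)|\le\Gamma/Q$. So $\tilde\psi(\lambda_i)$ differs by at most $\Gamma(\Gamma+1)/Q$ from the mean of $\tilde\psi$ on $[1-(i+1)/Q,\ 1-i/Q]$. Consequently

$$\left|Q\lambda_Q+\frac\ell2-\int_0^1\psi(\lambda)\,d\lambda\right|\le\frac{3\Gamma^2}Q=\frac{B^{-h}}8$$

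Together with (11), this shows that

$$B^h\left(Q\,(\rho(D)-2Q)+\frac\ell2-J\right)$$

is within $1/4$ of $\#\varphi$. This expression defines $r_1$ and $r_0$.

For the last claim, the condition $\|B^h\lambda\|\ge1/4$ defines $B^h$ intervals of length $B^{-h}/2$ in $[0,1)$, each with its own correct path. The values $\lambda_i$ decrease from 1 to less than $B^{-h}/4$, in steps of at most $2/Q$. So each interval contains some $\lambda_i$ with $i<Q$.

At such a value, by Lemma 12 and (14), the correct lap beats every other lap by at least $Q^{-2}-2\Gamma Q^{-3}>0$. Since the functions $g_e$ are increasing, every optimal path uses this lap. ∎

The accident probabilities along any admissible path of this network add up to at most $\Gamma/Q$, and the proof works for any larger integer $Q$. So the difficulty persists when accidents are rare over the whole trip.

The *exponential time hypothesis* (ETH) of Impagliazzo and Paturi (2001) states that, for some $\delta_0>0$, satisfiability of 3-CNF formulas with $\nu$ variables cannot be decided in time $O(2^{\delta_0\nu})$.

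**Theorem 14:** *The following hold for networks with unit lengths and $D$ written in binary.*

*(i) Under ETH, $\rho(D)$ cannot be computed within $2^{-b}$ in time $n^{o(\log n)}(I+b)^{O(1)}$. Nor can one decide whether $\rho(D)\le\bar c$, for a given rational $\bar c$, in time $n^{o(\log n)}I^{O(1)}$.*

*(ii) Under ETH there is $\delta>0$ such that, for every sufficiently large fixed $k$, $\rho(D)$ cannot be computed within $2^{-b}$ in time $O((I+b)^{\delta k})$ on networks with $k$ distinct probabilities.*

*(iii) If deciding $\rho(D)\le\bar c$ is in NP, then unsatisfiability of 3-CNF formulas with $\nu$ variables can be recognized in nondeterministic time $2^{O(\sqrt\nu)}$.*

*(iv) There are networks with arbitrarily large $n$, and bounds $D$, for which every optimal path traverses $n^{\Omega(\log n)}$ different simple cycles.*

Proof: Let $\varphi$ have $\nu$ variables. We may assume $\mu=O(\nu^3)$, and we may add unused variables. By Theorem 13, knowing $\rho(D)$ within $1/(8r_1)$ determines $\#\varphi$. This needs a precision $b$ polynomial in $\mu$, $2^h$ and $B$. Moreover $\varphi$ is unsatisfiable if and only if

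$$\rho(D)\le\bar c:=\frac{1/2-r_0}{r_1}$$

Take $h=\log_2B=\lceil\sqrt\nu\rceil$. Then $n$, $I$, $b$ and the construction time are all $2^{O(\sqrt\nu)}$. An algorithm as in (i) would decide satisfiability in time $2^{o(\nu)}$. The same instances give (iii).

For (ii) take $h=k-1$ and $\log_2B=\lceil\nu/h\rceil$. For fixed $k$, the construction time and $I+b$ are $O(2^{c_0\nu/k})$, where $c_0$ is an absolute constant. With $\delta:=\delta_0/c_0$ and $k\ge c_0/\delta_0$, an algorithm as in (ii) would contradict ETH.

For (iv) take a formula with one clause and $B=2^h$. Then $n=O(2^{5h})$, while $B^h=2^{h^2}$. ∎

The conclusion of (iii) would refute the nondeterministic version of ETH (see Carmosino et al. (2016)). By the transformation in Corollary 10, the lower bounds also apply to the recursion (3), and hence to finite horizon deterministic Markov decision processes.

## 5. CONCLUSION

A bound on the length restores the existence of minimum risk paths, but changes the nature of the problem. With additive costs one cycle is essentially enough for an arbitrarily long optimal path. With the risk function (1) the best cycle depends on the risk still to come, and $n^{\Omega(\log n)}$ different cycles may be needed. The times at which the path changes cycle can nevertheless be found without running through the horizon.

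For unit lengths, the optimum can be computed to $b$ binary digits in time $n^{O(\log n)}$ times a polynomial, and under ETH the order of this exponent is optimal. When the probabilities fall into a fixed number of road classes the time is polynomial.

Two questions remain open. One is the bit complexity of exact comparison with a threshold, since $\rho(D)$ may have exponentially many digits. The other is the precise complexity when the arc lengths, and not only $D$, are written in binary.
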